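# A Necessary and Sufficient Condition for Lipschitz Well-Posedness and Stable Time-Stepping of Differential Linear Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the differential linear complementarity systems (DLCS) whose state and integrated multiplier depend Lipschitz continuously on the data, with the input to the constraints measured in the maximum norm. No assumption is made on the four matrices $A,B,N,M$. We prove that this property is equivalent to stability of the implicit or semi-implicit time-stepping scheme, uniformly in the step size, and also to an algebraic condition on the pencil $M+hNB$. Under this condition, for Lipschitz inputs, the DLCS has a unique global solution from every initial state at which the constraints are solvable. The scheme converges with order one in the state and the integrated multiplier, even on the boundary of the LCP-range. If the pencil is a Z-matrix for small $h>0$, the condition reduces to a linear feasibility problem and a test on the irreducible blocks of $M$. The condition also holds for passive systems with positive definite storage and a standard rank assumption.

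**Keywords:** differential linear complementarity system, well-posedness, time-stepping, Z-matrix, passivity, infinite products of matrices.

**AMS Subject Classifications:** 90C33, 65L20, 34A60

## 1 Introduction

Let $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times n}$, $N\in\mathbb R^{n\times m}$ and $M\in\mathbb R^{n\times n}$, and let $f,g$ be Lipschitz functions on $[0,T]$. We study the differential linear complementarity system (DLCS)

$$
\dot x(t)=Ax(t)+By(t)+f(t),\qquad y(t)\in \mathrm{SOL}(Nx(t)+g(t),M),\qquad x(0)=x_0. \tag{1.1}
$$

Here $\mathrm{SOL}(q,M)$ is the solution set of the linear complementarity problem $\mathrm{LCP}(q,M)$: $0\le y\perp q+My\ge0$. The vectors $q$ for which this set is nonempty form a closed cone, the LCP-range $R_{LCP}(M)$. A *solution* of (1.1) on $[0,\tau]$ consists of an absolutely continuous $x$ and an integrable $y$ that satisfy (1.1) almost everywhere. We write $Y(t)=\int_0^t y(s)\,ds$.

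Fix $\theta\in[0,1]$. The standard time-stepping scheme [7, 12, 17] with step size $h$ is

$$
x^k=x^{k-1}+h\big[A(\theta x^{k-1}+(1-\theta)x^k)+By^k+f^k\big],\qquad y^k\in\mathrm{SOL}(Nx^k+g^k,M). \tag{1.2}
$$

A finite sequence satisfying (1.2) is called a *run*, and we put $Y^k=h(y^1+\dots+y^k)$. To approximate (1.1), one takes $x^0=x_0$, $f^k=f(kh)$ and $g^k=g(kh)$.

Chen and Xiang [7] analyzed (1.1) and (1.2) through a Lipschitz solution function of $\mathrm{LCP}(q,M)$, whose linear pieces are $-(I-D+DM)^{-1}D$ with $D$ a diagonal zero-one matrix. For a Z-matrix $M$ they used the least-element solution. If the initial LCP is strictly feasible, this gives a Lipschitz differential equation and first-order convergence on a short time interval.

This reduction can fail on the boundary of the LCP-range. Take $m=n=1$, $A=M=0$, $B=N=1$, $f=-1$, $g=0$ and $x_0=0$. The least element of $\mathrm{SOL}(0,0)$ is $0$, but the only solution of (1.1) has $y\equiv1$. The multiplier is now determined by the dynamics. We therefore ask for which matrices the whole system, rather than the static LCP, has a Lipschitz solution map, and for which matrices the scheme is stable.

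In the following definitions, tildes refer to a second solution or run and its data.

**(L)** There is $\kappa$ such that any two solutions on an interval $[0,\tau]\subseteq[0,T]$, with Lipschitz inputs, satisfy

$$
\|x(\tau)-\tilde x(\tau)\|+\|Y(\tau)-\tilde Y(\tau)\|\le\kappa\Big(\|x_0-\tilde x_0\|+\int_0^\tau\|f-\tilde f\|\,dt+\sup_{[0,\tau]}\|g-\tilde g\|\Big). \tag{1.3}
$$

**(S)** There are $\kappa,h_0>0$ such that any two runs with step size $h\le h_0$ satisfy, for $kh\le T$,

$$
\|x^k-\tilde x^k\|+\|Y^k-\tilde Y^k\|\le\kappa\Big(\|x^0-\tilde x^0\|+h\sum_{j=1}^k\|f^j-\tilde f^j\|+\max_{1\le j\le k}\|g^j-\tilde g^j\|\Big). \tag{1.4}
$$

We estimate $Y$ rather than $y$ because, on the boundary, $y$ involves the derivative of $g$. Neither property presupposes that solutions or runs exist.

To state the criterion, put $R=NB$. For $J\subseteq\{1,\dots,n\}$, let $D_J$ be the diagonal matrix with ones on $J$ and zeros elsewhere, and set

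$$
S_J(h)=h\,\big(I-D_J+D_J(M+hR)\big)^{-1}D_J .
$$

This is $h((M+hR)_{J,J})^{-1}$ padded with zeros. Up to the factor $-h$, it is the Jacobian formula of [7] applied to $M+hR$. We say that **condition (C)** holds if

- **(C1)** $M+hR$ is a P-matrix for all small $h>0$;
- **(C2)** the limit $S_J=\lim_{h\downarrow0}S_J(h)$ exists for every $J$;
- **(C3)** with $P_J=I-S_JR$, the products $P_{J_1}P_{J_2}\cdots P_{J_k}$ converge as $k\to\infty$ for every sequence $J_1,J_2,\dots$.

Our main result is that **(L), (S) and (C) are equivalent**. They imply global existence and first-order convergence of $(x,Y)$ for Lipschitz inputs, whenever $Nx_0+g(0)\in R_{LCP}(M)$.

Earlier results give sufficient conditions for separate classes of systems.

- If $M$ is a P-matrix, (1.1) is a Lipschitz differential equation. In this case every $S_J$ is zero.
- For passive systems, existence and convergence of time-stepping were studied in [5, 6, 12]. The usual monotonicity estimate gives order $1/2$.
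- Conditions of the type (C1) and (C2) on the transfer matrix were used in [4, 14] to construct solutions mode by mode. They do not imply uniqueness among all solutions, even if $M=0$ [3].
- If $M=0$, then (1.1) is a Skorokhod problem. Harrison and Reiman [13] treated M-matrices $R$. Dupuis and Ishii [10] derived Lipschitz continuity from an invariant convex set. This set was related to products of oblique projections by Dupuis and Ramanan [11] and by Krejčí and Vladimirov [15].

The last three papers are the closest to ours, and Lemma 2.2 adapts their idea. Products of projections also govern switched differential-algebraic equations [18], and (C3) is the RCP property of [9]. We know of no earlier necessary and sufficient condition for arbitrary $M$.

In Section 2, we show that (C) is equivalent to an estimate for sign-reversing sequences, and that it forces the solution sets of $\mathrm{LCP}(q,M)$ to be convex. In Section 3, we prove the equivalence and the convergence theorem. In Section 4, we make (C) explicit for Z-matrix pencils and for irreducible singular Z-matrices, and we verify it for passive systems under a rank assumption.

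Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, $e$ is the vector of ones, and $a\circ b$ is the componentwise product. We write $a^\pm=\max(\pm a,0)$. The letter $c$ denotes positive constants that do not depend on $h$ or on the data. We use the fact that a matrix is a P-matrix if and only if it reverses the sign of no nonzero vector, and that its LCP then has a unique solution for every $q$ [8, Theorems 3.3.4 and 3.3.7].

## 2 Solution function of LCP$(q,M+hR)$ for small $h$

Assume (C1) and (C2). Since $S_J(h)$ is rational in $h$, we have $S_J(h)=S_J+O(h)$. By definition,

$$
S_J(h)(M+hR)D_J=hD_J=D_J(M+hR)S_J(h). \tag{2.1}
$$

Letting $h\downarrow0$ gives the first two identities in

$$
S_JMD_J=0,\qquad D_JMS_J=0,\qquad S_JRS_J=S_J. \tag{2.2}
$$

For the third, multiply the first equation of (2.1) on the right by $S_J$, use $D_JMS_J=0$, divide by $h$ and let $h\downarrow0$. In particular, each $P_J$ is a projection.

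### 2.1 Products of the projections

The following result is due to Vladimirov, Elsner and Beyn [19]. We include a proof for completeness.

**Lemma 2.1** *Let $\mathcal P$ be a finite set of square matrices such that $\Pi_k=P_1\cdots P_k$ converges for every sequence in $\mathcal P$. Put $\Pi_0=I$. Then $\sum_{k\ge1}\|\Pi_k-\Pi_{k-1}\|$ is bounded independently of the sequence.*

**Proof:** Let the matrices act on row vectors. Let $X$ be the subspace of vectors whose orbit under all finite products is bounded. It is invariant, and the products are uniformly bounded on it. If $a\notin X$, then the part of its orbit outside $X$ is unbounded. Otherwise the points of first entry into $X$, and hence the whole orbit, would be bounded. Repeating this observation produces an unbounded trajectory, which is impossible. So $X$ is the whole space, and $|a|=\sup_\Pi\|a\Pi\|$, with the empty product included, is a norm that no member of $\mathcal P$ increases.

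We now use induction on the size of $\mathcal P$, the empty set being trivial. Let $F$ be the space of common fixed vectors, and let $\delta(a)$ be the distance from $a$ to $F$ in this norm. No member of $\mathcal P$ increases $\delta$. Call a finite product *full* if every member of $\mathcal P$ occurs in it. We claim that there is $r$ such that
$$\delta(aW_1\cdots W_r)\le\delta(a)/2$$
for all $a$ and all full products $W_1,\dots,W_r$.

If not, normalize the counterexamples so that $|a|=\delta(a)=1$. A diagonal argument gives a unit vector $a$ and limits $\bar W_1,\bar W_2,\dots$ of full products with $\delta(a\bar W_1\cdots\bar W_j)\ge1/2$ for all $j$. Replace $\bar W_j$ by a full product within distance $2^{-j-2}$. The resulting trajectory satisfies $\delta\ge1/4$. It uses every member of $\mathcal P$ infinitely often, so its limit lies in $F$. This contradiction proves the claim.

Cut any sequence into consecutive shortest full blocks, possibly followed by a remainder that is not full. Apart from its last factor, a block uses a proper subset of $\mathcal P$. By induction, a trajectory that enters a block or the remainder at $a$ has variation at most $c|a|$ there. Adding a vector of $F$ to $a$ does not change this variation, so it is at most $c\,\delta(a)$. By the claim, these bounds sum to at most $2rc$ times the norm of the initial vector. ■

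From now on, $\Pi_k=P_{J_1}\cdots P_{J_k}$.

**Lemma 2.2** *Assume (C1) and (C2). Then (C3) holds if and only if*

$$
\Gamma:=\sup_{J_1,J_2,\dots}\ \sum_{k\ge1}\|\Pi_{k-1}S_{J_k}\|<\infty. \tag{2.3}
$$

*In that case there is a norm $|\cdot|_*$ on $\mathbb R^n$ such that, for all $J$, $u$ and $\gamma$,*

$$
|u-S_J(Ru+\gamma)|_*\le\max\{|u|_*,\|\gamma\|\}. \tag{2.4}
$$

**Proof:** By (2.2),

$$
\Pi_{k-1}-\Pi_k=\Pi_{k-1}S_{J_k}R,\qquad \Pi_{k-1}S_{J_k}=(\Pi_{k-1}-\Pi_k)S_{J_k}. \tag{2.5}
$$

The first identity shows that (2.3) implies (C3) and $\|\Pi_k\|\le1+\Gamma\|R\|$. The second identity and Lemma 2.1 give the converse.

Consider all points obtained from the unit ball by finitely many maps $u\mapsto P_Ju-S_J\gamma$ with $\|\gamma\|\le1$. Their norms are at most $1+\Gamma\|R\|+\Gamma$. Their closed convex hull is symmetric, contains the unit ball, and is invariant under these affine maps. Its gauge is the required norm. ■

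### 2.2 Sign-reversing sequences

If $0\le y\perp w\ge0$ and $0\le\tilde y\perp\tilde w\ge0$, then

$$
(y-\tilde y)\circ(w-\tilde w)\le0. \tag{2.6}
$$

Conversely, if $\eta\circ\omega\le0$, then $(\eta^+,\omega^+)$ and $(\eta^-,\omega^-)$ are complementary pairs with difference $(\eta,\omega)$. This device is classical for the LCP, and Mandelbaum [16] used it for the Skorokhod problem. It suggests two definitions.

An *$h$-chain* is a sequence $u^0,\dots,u^k$ with inputs $\gamma^1,\dots,\gamma^k$ such that

$$
\eta^j\circ\omega^j\le0,\qquad\text{where }\ \eta^j=(u^j-u^{j-1})/h,\quad \omega^j=M\eta^j+Ru^j+\gamma^j .
$$

A *path* is an absolutely continuous function $u$ with a bounded measurable input $\gamma$ such that $\dot u\circ(M\dot u+Ru+\gamma)\le0$ almost everywhere.

**Theorem 2.1** *Assume (C). There are $c,h_0>0$ such that every $h$-chain with $h\le h_0$ and every path satisfy, respectively,*

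$$
\|u^k\|\le c\exp(ckh)\max\Big\{\|u^0\|,\max_{j\le k}\|\gamma^j\|\Big\},\qquad
\|u(t)\|\le c\exp(ct)\max\Big\{\|u(0)\|,\sup_{[0,t]}\|\gamma\|\Big\}.
$$

**Proof:** We first show that, for small $h$,

$$
\eta\circ(M\eta+Ru+\gamma)\le0\quad\Longrightarrow\quad |u|_*\le(1+ch)\max\{|u-h\eta|_*,\|\gamma\|\}. \tag{2.7}
$$

Put $v=u-h\eta$ and $\omega=M\eta+Ru+\gamma=(M+hR)\eta+Rv+\gamma$. Then $\eta^\pm$ solves $\mathrm{LCP}(q_\pm,M+hR)$, where $q_\pm=\omega^\pm-(M+hR)\eta^\pm$. Moreover, $q_+-q_-=Rv+\gamma$.

By (C1), the solution function of this LCP is single valued, and it equals $-S_J(h)q/h$ on the complementary cone indexed by $J$. Split the segment from $q_-$ to $q_+$ into finitely many pieces, each contained in one such cone. This gives weights $\lambda_J\ge0$ with sum one such that $h\eta=-\sum_J\lambda_JS_J(h)(Rv+\gamma)$. Hence

$$
u=\sum_J\lambda_J\big[v-S_J(h)(Rv+\gamma)\big].
$$

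Now (2.7) follows from (2.4) and $S_J(h)=S_J+O(h)$. Iterating (2.7) proves the estimate for chains.

For a path, let $b=\sup_{[0,t]}\|\gamma\|$ and $\phi(s)=\max\{|u(s)|_*,b\}$. The function $\phi$ is absolutely continuous. For almost every $s\in(0,t)$, both $u$ and $\phi$ are differentiable at $s$, and (2.7) applies with $\eta=\dot u(s)$. It gives
$$\phi(s)\le(1+ch)\big(\phi(s-h)+o(h)\big)\qquad\text{as }h\downarrow0.$$
Thus $\dot\phi\le c\phi$ almost everywhere, and the estimate follows. ■

A much weaker estimate already implies (C).

**Theorem 2.2** *Condition (C) holds if and only if there are $c,\tau_0,h_1>0$ such that*

$$
\|u^k\|\le c\max_{j\le k}\|\gamma^j\|\quad\text{for every $h$-chain with } u^0=0,\ h\le h_1,\ kh\le\tau_0. \tag{2.8}
$$

**Proof:** Theorem 2.1 shows that (C) implies (2.8). Conversely, assume (2.8) and let $h\le\min\{h_1,\tau_0\}$. If $\eta\circ(M+hR)\eta\le0$, then $u^0=0$, $u^1=h\eta$ is a chain with zero input. Hence $\eta=0$, which proves (C1).

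For any sets $J_j$ and inputs $\gamma^j$, the recursion

$$
u^0=0,\qquad u^j=u^{j-1}-S_{J_j}(h)(Ru^{j-1}+\gamma^j)
$$

defines a chain, since $\eta^j$ vanishes outside $J_j$ and $\omega^j$ vanishes on $J_j$. Taking $k=1$ gives $\|S_J(h)\|\le c$. A bounded rational function has a limit at zero, so (C2) holds.

Now fix $k$ and let $h\downarrow0$. We obtain

$$
\Big\|\sum_{j=1}^kP_{J_k}\cdots P_{J_{j+1}}S_{J_j}\gamma^j\Big\|\le c\qquad\text{whenever all }\|\gamma^j\|\le1 .
$$

Choosing the signs of the entries of the $\gamma^j$ for one row at a time gives $\sum_j\|P_{J_k}\cdots P_{J_{j+1}}S_{J_j}\|\le nc$. After reversing the indices, this is (2.3). ■

The next consequence will allow us to pass to weak limits in the complementarity condition without any monotonicity of $M$.

**Corollary 2.1** *Under (C), the matrix $M$ is column sufficient, that is, $d\circ Md\le0$ implies $d\circ Md=0$. Consequently $\mathrm{SOL}(q,M)$ is convex for every $q$.*

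**Proof:** Suppose that $d\circ Md\le0$ has a negative entry. Let $J$ be the support of $d$, and let $L=\{i\in J:(Md)_i=0\}$. Then $|L|<|J|$, so

$$
\dim\ker M_{L,J}>\dim\big(\mathbb R^{L}/\operatorname{range}M_{L,J}\big).
$$

The map induced by $R_{L,J}$ between these spaces has a nonzero kernel. Hence there are vectors $a\ne0$ and $b$, supported in $J$, with

$$
(Ma)_L=0,\qquad (Ra+Mb)_L=0 .
$$

For small $\epsilon,\tau>0$ and $h=\tau/k$, define

$$
\eta^j=(-1)^jd+\epsilon(a+jh\,b),\qquad u^j=h\sum_{i=1}^j\eta^i,\qquad \gamma^j=-D_L(M\eta^j+Ru^j).
$$

For $j\le k$ we have $u^j=\epsilon jh\,a+O(h+\tau^2)$, and therefore $\gamma^j=O(h+\tau^2)$.

This sequence is a chain. Indeed, $\eta^j$ vanishes outside $J$ and $\omega^j$ vanishes on $L$. For $i\in J\setminus L$,
$$\eta^j_i\omega^j_i=d_i(Md)_i+O(\epsilon+\tau)<0.$$
Apply (2.8) and let $k\to\infty$. We get $\epsilon\tau\|a\|=O(\tau^2)$, which is false for fixed $\epsilon$ and small $\tau$. Thus $M$ is column sufficient. Column sufficiency is equivalent to convexity of all the solution sets [8, Theorem 3.5.8]. ■

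## 3 Stability and convergence of the time-stepping scheme

**Theorem 3.1** *For arbitrary matrices $A,B,N,M$, any $T>0$ and any $\theta\in[0,1]$, the properties (L), (S) and (C) are equivalent. If they hold, then (1.3) is valid for all bounded measurable inputs.*

In particular, (L) and (S) depend only on $M$ and $NB$.

**Proof:** *(C) implies (L) and (S).* Take two solutions with bounded measurable inputs. Put $\xi=x-\tilde x$ and $u=Y-\tilde Y$. Then

$$
\xi=Bu+\rho,\qquad \rho(t)=\xi(0)+\int_0^t(A\xi+f-\tilde f)\,ds .
$$

By (2.6), $u$ is a path with $u(0)=0$ and input $\gamma=N\rho+g-\tilde g$. Let $\Delta$ be the expression in parentheses in (1.3). Theorem 2.1 gives

$$
\|u(t)\|+\|\xi(t)\|\le c\Big(\Delta+\int_0^t\|\xi\|\,ds\Big),\qquad t\le\tau .
$$

Gronwall's inequality proves (1.3).

For two runs, the same computation shows that $u^j=Y^j-\tilde Y^j$ is a chain and that
$$\|u^j\|+\|\xi^j\|\le c\Big(\Delta+h\sum_{i=0}^j\|\xi^i\|\Big),\qquad j\le k,$$
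where $\Delta$ is now taken from (1.4). For $ch\le1/2$, the discrete Gronwall inequality proves (1.4).

*(S) implies (C).* Given a chain with $u^0=0$, define a run by

$$
y^j=(\eta^j)^+,\quad x^j=BY^j,\quad f^j=-A(\theta x^{j-1}+(1-\theta)x^j),\quad g^j=(\omega^j)^+-Nx^j-My^j .
$$

Define a second run in the same way from the negative parts. Then $Y^j-\tilde Y^j=u^j$ and $g^j-\tilde g^j=\gamma^j$. By (1.4),

$$
\max_{j\le k}\|u^j\|\le\kappa\Big(kh\|AB\|\max_{j\le k}\|u^j\|+\max_{j\le k}\|\gamma^j\|\Big).
$$

Choose $\tau_0\in(0,T]$ with $\kappa\tau_0\|AB\|\le1/2$. Then (2.8) holds with $c=2\kappa$, and Theorem 2.2 gives (C).

*(L) implies (C).* We prove (2.8) by representing a chain as an average of paths.

**Step 1.** Let $u$ be a path for which $\dot u$ and $\gamma$ are Lipschitz and $u(0)=0$. Put $\omega=M\dot u+Ru+\gamma$. The formulas
$$y=\dot u^+,\qquad x=BY,\qquad f=-Ax,\qquad g=\omega^+-Nx-My$$
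and their counterparts for the negative parts define two solutions with Lipschitz inputs. As above, (1.3) gives $\|u(t)\|\le2\kappa\sup\|\gamma\|$ for $t\le\tau_0$.

We can restart at any time $s$ with the path $u(s+\cdot)-u(s)$ and the input $\gamma(s+\cdot)+Ru(s)$. Doing so on successive intervals of length $\tau_0$ yields constants $c_1,c_2>0$ such that every path of this kind, on an interval of any length, satisfies

$$
\|u(t)\|\le c_1\exp(c_2t)\sup\|\gamma\|. \tag{3.1}
$$

**Step 2.** The matrix $M+\Lambda$ is nonsingular for every positive diagonal matrix $\Lambda$. Indeed, if $(M+\Lambda)d=0$, then $u(t)=td$ is a path with zero input for small $t$, because
$$d_i(Md+tRd)_i=-\Lambda_{ii}d_i^2+td_i(Rd)_i\le0.$$
By (3.1), $d=0$.

Now consider the linear differential equation

$$
(M+\Lambda(t))\dot u+Ru+\gamma(t)=0,\qquad u(0)=0, \tag{3.2}
$$

with $\Lambda(t)$ positive diagonal. If $\Lambda$ and $\gamma$ are Lipschitz, its solution on a compact interval is a path of the kind considered in Step 1. So it satisfies (3.1).

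The bound remains true if $\Lambda$ and $\gamma$ are piecewise constant with finitely many jumps. To see this, interpolate linearly across the jumps on short intervals. The matrices $(M+\Lambda(t))^{-1}$ and the inputs stay bounded and converge in $L^1$, so the solutions converge uniformly.

**Step 3.** Take an $h$-chain with $u^0=0$ and $c_2h\le1/2$. By an arbitrarily small change of $\eta^j$ and $\omega^j$, we can make all products $\eta^j_i\omega^j_i$ negative. Then $\omega^j=-\Lambda_j\eta^j$ with $\Lambda_j$ positive diagonal. A further small change of $\Lambda_j$ makes $M+\Lambda_j+hR$ nonsingular. The induced changes in $u^j$ and $\gamma^j$ are arbitrarily small. It therefore suffices to treat chains satisfying

$$
(M+\Lambda_j)\frac{u^j-u^{j-1}}h+Ru^j+\gamma^j=0, \tag{3.3}
$$

where (3.3) determines $u^j$ uniquely from $u^{j-1}$.

We use the classical representation of a resolvent as a Laplace transform. Let $\sigma_1,\dots,\sigma_k$ be independent exponential random variables with mean $h$. Solve (3.2) with the coefficients $(\Lambda_1,\gamma^1)$ for time $\sigma_1$, then with $(\Lambda_2,\gamma^2)$ for time $\sigma_2$, and so on. Let $U_j$ be the value at the end of stage $j$, with $U_0=0$. By Step 2,

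$$
\|U_j\|\le c_1\exp\big(c_2(\sigma_1+\dots+\sigma_j)\big)\max_i\|\gamma^i\|. \tag{3.4}
$$

Condition on the first $j-1$ stages, and let $v(s)$, $s\ge0$, be the solution with the coefficients of stage $j$ and $v(0)=U_{j-1}$. Both $v$ and $\dot v$ are $O(\exp(c_2s))$. Since $c_2h<1$, integration by parts against the exponential density gives

$$
\mathbb E\,\dot v(\sigma_j)=\big(\mathbb E\,v(\sigma_j)-v(0)\big)/h .
$$

Taking expectations in the differential equation shows that the vectors $\mathbb EU_j$ satisfy (3.3). Hence $\mathbb EU_j=u^j$, and (3.4) gives

$$
\|u^k\|\le c_1(1-c_2h)^{-k}\max_j\|\gamma^j\|\le c_1\exp(2c_2kh)\max_j\|\gamma^j\| .
$$

This proves (2.8), and hence (C). ■

We next show that these estimates force existence and first-order convergence. Let $\|f\|_{\rm Lip}$ be the sum of the maximum norm and the Lipschitz constant of $f$ on $[0,T]$, and put

$$
\mu=\|x_0\|+\|f\|_{\rm Lip}+\|g\|_{\rm Lip}.
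$$

**Theorem 3.2** *Assume (C), and let $f,g$ be Lipschitz. There are $c,h_0>0$, depending only on the four matrices, $T$ and $\theta$, such that the following statements hold.*

*(i) For $h\le h_0$, every step of (1.2) has exactly one solution.*

*(ii) The DLCS (1.1) has a solution on $[0,T]$ if and only if $Nx_0+g(0)\in R_{LCP}(M)$. The solution is unique, and $\|y(t)\|\le c\mu$ almost everywhere.*

*(iii) In that case, if $h\le h_0$ and $T/h$ is an integer, the run with $x^0=x_0$, $f^k=f(kh)$, $g^k=g(kh)$ satisfies*

$$
\max_{kh\le T}\big(\|x^k-x(kh)\|+\|Y^k-Y(kh)\|\big)\le c\mu h. \tag{3.5}
$$

**Proof:** (i) Eliminating $x^k$ gives an LCP with the matrix

$$
M_h=M+hN(I-(1-\theta)hA)^{-1}B=M+hR+O(h^2).
$$

If $\eta\circ M_h\eta\le0$, then $u^0=0$, $u^1=h\eta$ is a chain with input $(M_h-M-hR)\eta$. Theorem 2.1 gives $h\|\eta\|\le ch^2\|\eta\|$. Thus $M_h$ is a P-matrix for small $h$.

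(ii) The condition on $x_0$ is necessary because $R_{LCP}(M)$ is closed. Uniqueness follows from (1.3), since $Y$ determines $y$ almost everywhere.

For existence, choose $y^0\in\mathrm{SOL}(Nx_0+g(0),M)$ with $\|y^0\|\le c\mu$. This is possible because a point of a complementary cone is a nonnegative combination of linearly independent generators, and there are finitely many such sets of generators.

Consider the run in (iii). Comparing it with the zero run in (1.4) gives $\|x^k\|\le c\mu$. With $Y^0=0$, write

$$
w^k:=Nx^k+g(kh)+My^k=My^k+RY^k+\beta^k,\qquad \beta^k=N(x^k-BY^k)+g(kh).
$$

By (1.2), $\|\beta^k-\beta^{k-1}\|\le c\mu h$. For $k\ge1$,

$$
w^k-w^{k-1}=M(y^k-y^{k-1})+R(hy^k)+\beta^k-\beta^{k-1}.
$$

By (2.6), the sequence $u^k=hy^k$ is therefore an $h$-chain with inputs $\beta^k-\beta^{k-1}$. Theorem 2.1 gives

$$
\|y^k\|\le c\mu\qquad(kh\le T). \tag{3.6}
$$

Let $x_h$ be the piecewise linear interpolant of the $x^k$, and put $y_h=y^k$ on $((k-1)h,kh]$. Then $(x_h,y_h)$ is an exact solution of (1.1) with the inputs

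$$
f_h(t)=f(kh)+A\big(\theta x^{k-1}+(1-\theta)x^k-x_h(t)\big),\qquad g_h(t)=g(kh)+N\big(x^k-x_h(t)\big)
$$

on these intervals. By (3.6), $x_h$ has Lipschitz constant at most $c\mu$, so

$$
\sup\|f_h-f\|+\sup\|g_h-g\|\le c\mu h. \tag{3.7}
$$

Along a sequence $h\to0$, $x_h$ converges uniformly to some $x$, and $y_h$ converges weakly in $L^2$ to some $y$ with $\|y\|\le c\mu$ almost everywhere. The differential equation passes to the limit.

Fix $t\in(0,T]$. The vectors $y_h(t)$ are bounded, and all their cluster points lie in $\Sigma(t)=\mathrm{SOL}(Nx(t)+g(t),M)$. Hence $\operatorname{dist}(y_h(t),\Sigma(t))\to0$. By Mazur's lemma, suitable convex combinations of the tails of $(y_h)$ converge to $y$ almost everywhere. The set $\Sigma(t)$ is closed, and it is convex by Corollary 2.1. Therefore $y(t)\in\Sigma(t)$ almost everywhere.

(iii) Apply (1.3), in its form for bounded measurable inputs, to $(x,y)$ and $(x_h,y_h)$, and use (3.7). ■

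## 4 Z-matrix DLCS and passive DLCS

### 4.1 Z-matrix

Let $M$ be a Z-matrix, so that $M_{ij}\le0$ for $i\ne j$. A *class* of $M$ is the vertex set of a strongly connected component of its directed graph. A class $K$ is *singular* if $M_{K,K}$ is singular. We regard a $1\times1$ matrix as irreducible, and we use the following facts [2, Chapter 6].

- A Z-matrix is a P-matrix if and only if it maps some nonnegative vector to a positive vector. Its inverse is then nonnegative.
- A nonsingular Z-matrix with nonnegative principal minors is a P-matrix.
- An irreducible singular Z-matrix with nonnegative principal minors has positive proper principal minors. Its left and right kernels are spanned by positive vectors.

**Theorem 4.1** *Suppose that $M+hR$ is a Z-matrix for all small $h>0$. Then (C) holds if and only if*

*(a) there are $z,p\ge0$ with $Mz=0$ and $Rz+Mp>0$, and*

*(b) $M_{K^c,K}=0$ for every singular class $K$ of $M$.*

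**Proof:** Assume (C). By (C1) and (C2), the vector $h(M+hR)^{-1}e$ is nonnegative and has an expansion $z+hp+O(h^2)$. Comparing coefficients gives $Mz=0$ and $Rz+Mp=e$. We have $z\ge0$, and $p_i\ge0$ whenever $z_i=0$. Adding a large multiple of $z$ to $p$ proves (a).

By (C1), the principal minors of $M$ are nonnegative. For a singular class $K$, let $v_K$ be a positive null vector of $M_{K,K}$, padded with zeros. If (b) fails for $K$, then $(Mv_K)_i<0$ for some $i\notin K$. Let $d$ be obtained from $v_K$ by setting its $i$th entry to a small positive number. Then $d\circ Md\le0$ and $d_i(Md)_i<0$, contrary to Corollary 2.1.

Conversely, assume (a) and (b), and scale $z,p$ so that $Rz+Mp\ge2e$. For small $h$,

$$
(M+hR)(z+hp)\ge he .
$$

This proves (C1). Since the off-diagonal entries are nonpositive, the same inequality holds for each principal submatrix and the corresponding subvector. Hence $S_J(h)\ge0$ and $S_J(h)e\le z+hp$. This proves (C2) and $S_J\ge0$.

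It remains to prove (2.3). Let $\mathcal V=\{v\ge0:Mv=0\}$, and let $U$ be the union of the nonsingular classes. Then $M_{U,U}$ is a P-matrix. Suppose that $d$ is supported in $J$ and $(Md)_J=0$. By (b), the rows in $J\cap U$ give $d_U=0$. The remaining rows show that $d$ is a linear combination of the vectors $v_K$ with $K\subseteq J$. By (b) again, $Mv_K=0$. Thus $\mathcal V$ is generated by the $v_K$. Together with (2.2) and $S_J\ge0$, this also shows that

$$
\text{every column of $S_J$ belongs to }\mathcal V. \tag{4.1}
$$

We claim that $P_J\mathcal V\subseteq\mathcal V$. Let $K$ be a singular class. If $K\subseteq J$, then (2.1) gives $S_JRv_K=v_K$, so $P_Jv_K=0$.

Otherwise, $L=K\cap J$ is a proper subset of $K$. If $L$ is nonempty, then $S_JMD_J=0$ and (b) give $(S_J)_{\cdot,L}M_{L,L}=0$, where $M_{L,L}$ is nonsingular. Since the columns of $S_J$ outside $J$ vanish, all its columns indexed by $K$ vanish. Moreover, $R_{K^c,K}\le0$, because $M_{K^c,K}=0$ and $M+hR$ is a Z-matrix. Hence $-S_JRv_K\in\mathcal V$ by (4.1), and the claim follows.

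Next, using $S_JMD_J=0$, we obtain

$$
z-P_Jz-S_Je=S_J\big[(Rz+Mp-e)-D_JM(I-D_J)p\big]\in\mathcal V,
$$

because the vector in brackets is nonnegative. Take $J=J_k$, multiply by $\Pi_{k-1}$ and sum over $k$. This gives

$$
\sum_{k=1}^{\ell}\Pi_{k-1}S_{J_k}e\le z-\Pi_\ell z\le z .
$$

The matrices $\Pi_{k-1}S_{J_k}$ are nonnegative by (4.1) and the claim. Therefore $\Gamma\le e^Tz$. ■

For rational data, (a) and (b) can be checked in polynomial time. If $M=0$, they reduce to the requirement that $R$ be a nonsingular M-matrix, as in [13]. Under the conditions of the theorem, each step of (1.2) with $\theta=1$ and small $h$ is an LCP with the Z-matrix $M+hR$, and its solution is the least element of its feasible set. Thus the least-element rule works on the boundary, provided that it is applied to $M+hR$ instead of $M$.

For an irreducible matrix, no sign pattern is needed for $R$.

**Proposition 4.1** *Let $M$ be an irreducible singular Z-matrix, and let $A,B,N$ be arbitrary. Then (C) holds if and only if there are positive vectors $a,v$ with*
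$$a^TM=0,\qquad Mv=0,\qquad a^TNBv>0.$$

**Proof:** Either condition implies that the principal minors of $M$ are nonnegative. For the second condition, this follows from $(M+\epsilon I)v>0$ for all $\epsilon>0$. Hence the proper principal minors are positive, positive null vectors $a,v$ exist, and $\operatorname{adj}M=\alpha va^T$ with $\alpha>0$. It follows that

$$
\det(M+hR)=h\alpha\,a^TRv+O(h^2).
$$

By Cramer's rule, (C1) and (C2) hold together exactly when $a^TRv>0$. In that case $P_J=I$ for every proper subset $J$. Only one other projection remains, so (C3) holds. ■

Proposition 4.1 covers the borderline case of the input-output model in [7, Section 4]. There $N=-I$, $g=0$ and $M=I-C$ with $C\ge0$. Suppose that $C$ is irreducible with all column sums equal to one, and let $v$ be its positive Perron vector. Then $M$ is singular and $R_{LCP}(M)=\{q:e^Tq\ge0\}$. If $e^TBv<0$, Theorem 3.2 gives a unique global solution and first-order convergence from every $x_0$ with $e^Tx_0\le0$.

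The next example shows that (C3) cannot be dropped from the convergence theorem, even for Z-matrices.

**Example 4.1** Let $A=0$ and $B=N=I\in\mathbb R^{2\times2}$, and consider

$$
M_1=\begin{pmatrix}0&-1\\0&1\end{pmatrix},\qquad M_2=M_1^T=\begin{pmatrix}0&0\\-1&1\end{pmatrix}.
$$

The matrix $M_1$ is neither a P-matrix nor positive semidefinite. It satisfies (b), and it satisfies (a) with $z=(1,0)^T$ and $p=(0,1/2)^T$. Hence Theorem 3.2 applies to it.

The pencil $M_2+hI$ has the same principal minors and satisfies (C1) and (C2). However,

$$
P_{\{1\}}=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad P_{\{1,2\}}=\begin{pmatrix}0&0\\-1&1\end{pmatrix},
$$

and any product of these two matrices equals its last factor. The products are bounded, but (C3) fails.

For $M=M_2$, take $x_0=0$, $f=0$ and $g=(-\varphi,1)^T$. Here $\varphi(0)=0$, and $\dot\varphi$ equals $2$ on the first half of each grid interval and $0$ on the second half. The solution satisfies

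$$
x_1=\varphi,\qquad \dot x_2=(\dot\varphi-x_2-1)^+,\qquad x_2(T)=1-\exp(-T/2).
$$

The scheme sees only $\varphi(kh)=kh$ and returns $x^k=(kh,0)^T$. Thus, for every grid, there is an input with Lipschitz constant $2$ for which the error is $1-\exp(-T/2)$. No bound of the form (3.5) holds, even with $h$ replaced by another function tending to zero.

### 4.2 Positive semidefinite matrix

Here $M$ is positive semidefinite but need not be symmetric. Put $E=\ker(M+M^T)$.

**Theorem 4.2** *Suppose that $M$ is positive semidefinite and that the bilinear form $\langle a,b\rangle=a^TRb$ is symmetric and positive definite on $E$. Then (C) holds.*

**Proof:** The form $d^TMd$ is nonnegative and vanishes exactly on $E$. By compactness of the unit sphere, $M+h_1R$ is positive definite for some $h_1>0$. Since
$$M+hR=(1-h/h_1)M+(h/h_1)(M+h_1R),$$
we get $d^T(M+hR)d\ge c\,h\,d^Td$ for $h\le h_1$. This proves (C1) and (C2).

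Let $E_J$ be the space of vectors $d$ supported in $J$ with $(Md)_J=0$. Then $E_J\subseteq E$, and the columns of $S_J$ lie in $E_J$ by (2.2). For $d\in E_J$ we have $M^Td=-Md$, so $d^TMD_J=0$. Now (2.1) gives $d^TRS_J=d^T$, and hence $d^TRP_J=0$.

Thus, for $u\in E$, the vector $P_Ju$ lies in $u+E_J$ and is orthogonal to $E_J$ with respect to $\langle\cdot,\cdot\rangle$. So $P_J$ restricts to an orthogonal projection of $E$.

Infinite products formed from finitely many orthogonal projections of a Euclidean space converge [1]. By taking adjoints, this holds for either order of multiplication. Lemma 2.1 therefore bounds $\sum_k\|(\Pi_{k-1}-\Pi_k)|_E\|$ uniformly. Since every $S_J$ maps into $E$, the second identity in (2.5) gives (2.3). ■

**Corollary 4.1** *Suppose that (1.1) is passive with positive definite storage, that is,*

$$
\begin{pmatrix}A^TH+HA&HB-N^T\\B^TH-N&-(M+M^T)\end{pmatrix}
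$$

*is negative semidefinite for some symmetric positive definite $H$. If $\ker B\cap\ker(M+M^T)=\{0\}$, then (L), (S) and all conclusions of Theorem 3.2 hold.*

**Proof:** The lower diagonal block shows that $M$ is positive semidefinite. For $a\in E$, the quadratic form of the block matrix vanishes at $(0,a)$, so $(HB-N^T)a=0$. Hence $a^TRb=(Ba)^TH(Bb)$ for $a,b\in E$. By the rank assumption, this form is positive definite on $E$. Apply Theorems 4.2, 3.1 and 3.2. ■

## Final Remark

Lipschitz well-posedness of a DLCS and uniform stability of its time-stepping scheme are the same property, and that property is decided by the pencil $M+hNB$. When it holds, global existence and first-order convergence need no strict feasibility, no monotonicity and no bound on the number of mode changes.

The necessity of (C) concerns (L) and (S) as defined here. These properties compare all solutions, allow perturbations of every component of $g$, and include the integrated multiplier. If (C) fails, the state alone may still be unique, and a selected solution may still behave well locally, as in [7]. We also do not claim that the error bound (3.5) by itself implies (C).
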